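# Sequence processing neural networks with large finite connectivity: mean-field dynamics and recall at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle of $p$ random patterns is stored by the Hebb rule on a symmetrically diluted network, either an Erdős–Rényi graph of mean degree $K$ or a locally tree-like $K$-regular graph. The neurons start from a state chosen independently site by site and are updated in parallel at any temperature $T\ge0$. We first send the number of neurons to infinity at fixed $K$ and $p$. We then prove that the overlaps obey the recursion of the extremely diluted feed-forward network, with a one-step error that vanishes as $K\to\infty$, $p/K\to\alpha$, *uniformly over all times*. Thus, at $T=0$ and for $\alpha<2/\pi$ and large fixed $K$, a noisy cue starts a replay of the whole cycle that never ends. For $\alpha\ge2/\pi$ the long-time overlaps vanish as $K\to\infty$. In the same limit we obtain the persistence of linearly stable mixture states and the correlation between passes through the cycle. The main tool is a central limit theorem for local observables on trees that is uniform in their range.

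## 1 Introduction

The parallel dynamics of a network storing a long sequence by an asymmetric Hebb rule was solved near saturation by Düring, Coolen and Sherrington [1], and its transients were studied by Kawamura and Okada [2]. Theumann [3] extended the solution to symmetric dilution, where two neurons are linked in both directions with probability $c$, and found the same recursion for the overlap as in the layered feed-forward network [4]. As $c\to0$ this becomes the recursion of Derrida, Gardner and Zippelius [5], with a zero-temperature capacity of $2/\pi$ patterns per connection. As is pointed out in [1,3], these calculations cover a fixed number of steps. The length of the sequence grows with the number of connections, so they do not describe even one complete pass.

Recall for an unlimited time is a natural question when each neuron has a finite mean number $K=cN$ of connections. This is what we mean by finite connectivity; in [3] the term refers to fixed $c$. The thermodynamic limit is then a dynamical system on an infinite tree, and one can ask whether it goes round the stored cycle for ever.

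With one-way links the inputs to a neuron are independent [5], but with symmetric dilution every link is a feedback loop. The exact equations [6,7] involve a distribution over trajectories whose size grows exponentially with time. Signal-to-noise theories [8] can only use Gaussian crosstalk as an approximation at finite degree. The closest rigorous work known to us is that of Kanoria and Montanari [9] on majority dynamics. They take the large-degree limit at fixed time and reach infinite time by a bootstrap percolation argument near consensus. That argument does not apply to retrieval near saturation, where a positive fraction of the neurons is wrong at every step and the errors keep moving.

We prove that the mean-field equations hold at all times at once. Throughout, $N\to\infty$ is taken first, the initial state is independent from site to site, and $K$ is large with $p/K$ close to $\alpha$. For every $T\ge0$, the crosstalk is Gaussian up to an error that tends to zero as $K\to\infty$, uniformly in time (Theorems 1 and 2). Below the mean-field capacity, a network of sufficiently large fixed degree therefore replays its sequence indefinitely. The same holds for linearly stable mixtures of finitely many patterns, whose study was proposed in [3] (Theorem 3). Different passes through the cycle repeat a definite part, but not all, of their errors (Theorem 4). The limiting recursion is the expected one; what is new is its validity for unbounded times.

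The proof has two parts. First, we average each neuron over the most distant data that can have reached it. Even at $T=0$ this gives a smooth evolution equation, of the form found by Mézard and Sakellariou [10] for thermal averages. Second, we split the field produced by any bounded local observable into a signal, a Gaussian term and a reaction term. Such splittings are known for iterations of bounded length [11,12], whereas ours has an error independent of the range of the observable. The smooth evolution contracts the reaction term, so errors do not accumulate.

Sec. 2 defines the model and proves the splitting. Sec. 3 derives the single-site problem, the equations for the dynamics and the stationary state. Sec. 4 gives our conclusions.

## 2 The model

### 2.1 Defining relations

There are $N$ neurons $\sigma_i(t)=\pm1$, updated simultaneously by

$$\sigma_i(t+1)=\operatorname{sgn}[h_i(t)+T\zeta_i(t)],\qquad h_i(t)=\sum_jJ_{ij}\sigma_j(t),\tag{1}$$

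with $\operatorname{sgn}0=1$. The $\zeta_i(t)$ are independent, with distribution function $\frac12(1+\tanh x)$ and variance $\pi^2/12<1$. For $T>0$ this is the usual stochastic alignment at $\beta=1/T$. For $T=0$ it is deterministic, and $\tanh\beta x$ is to be read as $\operatorname{sgn}x$.

The couplings are

$$J_{ij}=\frac{c_{ij}}K\sum_{\mu}\xi_i^{\mu+1}\xi_j^\mu ,\tag{2}$$

where $\mu$ runs over the integers modulo $p$ and the $\xi_i^\mu$ are independent uniform signs. The matrix $c_{ij}=c_{ji}$ is the adjacency matrix of one of the following:

- an Erdős–Rényi graph with edge probability $K/N$;
- a $K$-regular graph with $o(N)$ cycles of each fixed length, for instance a random one.

The pairs $(\boldsymbol\xi_i,\sigma_i(0))$ are independent and identically distributed, and the dependence of $\sigma_i(0)$ on $\boldsymbol\xi_i$ is arbitrary. These pairs, the graph and the noise are mutually independent. A *cue of quality* $x_0$ is the initial state in which $\sigma_i(0)$ equals $\xi_i^0$ times an independent sign of mean $x_0$.

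### 2.2 The macroscopic observables

The averages $N^{-1}\sum_i\xi_i^\mu\sigma_i(t)$ and $N^{-1}\sum_i\sigma_i(t)\sigma_i(t')$ involve bounded functions of finite neighbourhoods. The neighbourhoods of two random sites converge to those in two independent copies of a tree, which is either the Poisson($K$) Galton–Watson tree or the $K$-regular tree. Hence, as $N\to\infty$, the averages converge in probability to

$$m^\mu(t)=\mathbb E\,\xi_i^\mu\sigma_i(t),\qquad C(t,t')=\mathbb E\,\sigma_i(t)\sigma_i(t'),\tag{3}$$

where $i$ is the root. All our theorems concern this limit. The *signal* is

$$s_i(t)=\sum_\mu\xi_i^{\mu+1}m^\mu(t).\tag{4}$$

Bessel's inequality gives $\mathbb Es_i(t)^2=|\mathbf m(t)|^2\le1$, where $|\cdot|$ is the Euclidean norm.

Fix $\alpha>0$ and $0\le T<\infty$. **The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$ with $p/K\to\alpha$, uniformly in all times and in the initial law.** Our $\alpha$ is the ratio called $\alpha/c$ in [3].

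The two trees can be treated together. Take the $d$-regular tree with $d\ge K$, and put independent variables $c_{ij}\in\{0,1\}$ of mean $K/d$ on its edges. The choice $d=K$ gives the regular case. As $d\to\infty$, any fixed number of generations of the cluster of the root converges in total variation to the Poisson tree. Our estimates will also be uniform in $d$, so the theorems pass to the Poisson tree on letting $d\to\infty$ at fixed times. In the proofs we work on the $d$-regular tree, and $\sum_j$ runs over the $d$ neighbours of $i$.

Call the vertices and edges *cells*. They carry independent *labels*: $\omega_i=(\boldsymbol\xi_i,\sigma_i(0),\zeta_i(\cdot))$ on a vertex and $c_{ij}$ on an edge. Given $\omega_i$, or given $\omega_j$, the coupling $J_{ij}$ is $c_{ij}/K$ times a sum of $p$ independent signs. Given $\omega_i$, the couplings to different neighbours are independent. Therefore

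$$\sum_j\mathbb E|J_{ij}|^k=O(K^{1-k/2})\quad(k=2,3,4),\qquad \mathbb E\Big(\sum_jJ_{ij}^2\Big)^2=O(1).\tag{5}$$

Put $\varepsilon=K^{-1/4}$ and define the truncated couplings $w^+_{ij}=J_{ij}\mathbf 1\{|J_{ij}|\le\varepsilon\}$ and $w^-_{ij}=w^+_{ji}$. The case $k=4$ of Eq. (5) gives

$$\sum_j\mathbb E|J_{ij}-w^+_{ij}|^k=o(1)\qquad(k=1,2).\tag{6}$$

The same bounds hold for $J_{ji}$ and $w^-_{ij}$. The expectation of each term is unchanged by conditioning on the label of one endpoint.

### 2.3 The field produced by a local observable

Let $B_t(i)$ consist of the vertices within distance $t$ of $i$ and the edges between them. A *local observable* is a square-integrable family $g=(g_i)$ in which $g_i$ is a function of the labels in some ball about $i$, given by a rule that commutes with the automorphisms of the tree. No estimate below depends on the radius of that ball. We write $\langle u,g\rangle=\mathbb Eu_ig_i$, $\|\cdot\|_k$ for the $L^k$ norm, and $\|\cdot\|=\|\cdot\|_2$.

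We use the Hoeffding decomposition [13]. A square-integrable function of finitely many labels is an orthogonal sum $X=\sum_AX_A$ over finite sets of cells. Conditional expectation given the labels in a set $B$ retains exactly the terms with $A\subset B$.

For neighbours $i,j$, removing the three cells $i,ij,j$ leaves two sets of cells: $R_{ij}$ on the side of $j$, and $R_{ji}$ on the side of $i$. Define

$$\Lambda_{ij}X=\sum_A\lambda_{ij}(A)X_A,\qquad\lambda_{ij}(A)=\frac{|A\cap R_{ij}|}{|A\setminus\{i,ij,j\}|},\tag{7}$$

with $0/0=0$. Replacing a finite set by a probability measure on it in this way is a device familiar from the theory of Bernoulli actions [14].

Let $\mathbb E_{ij}$ be conditional expectation given the labels of $i,ij,j$. The $\Lambda_{ij}$ are nonnegative operators, and

$$\Lambda_{ij}+\Lambda_{ji}+\mathbb E_{ij}=1,\qquad\sum_j\Lambda_{ij}\le1.\tag{8}$$

The inequality holds because the sets $R_{ij}$ partition the complement of $B_1(i)$, and $\lambda_{ij}(A)\le|A\cap R_{ij}|/|A\setminus B_1(i)|$.

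A *kernel* is a bounded function $w_{ij}=w(\omega_i,c_{ij},\omega_j)$, and its transpose is $w^*_{ij}=w_{ji}$. Multiplication by $w_{ij}$ commutes with $\Lambda_{ij}$, $\Lambda_{ji}$ and their square roots, since these act only on the remaining labels.

Two consequences of Eq. (8) will be used repeatedly. Applying the Cauchy–Schwarz inequality for each $A$ gives, for any functions $X_j$,

$$\Big\|\sum_j\Lambda_{ij}X_j\Big\|^2\le\sum_j\|X_j\|^2.\tag{9}$$

Using the automorphism that exchanges $i$ and $j$ gives, for any local observable,

$$\sum_j\|\Lambda_{ji}^{1/2}(w_{ij}g_j)\|^2\le\|w\|_\infty^2\sum_j\|\Lambda_{ij}^{1/2}g_i\|^2\le\|w\|_\infty^2\|g\|^2.\tag{10}$$

Write $(wg)_i=\sum_jw_{ij}g_j$ and $\hat g_j=\mathbb E[g_j|\omega_j]$. Define two local observables, both linear in $g$:

$$(S_wg)_i=\mathbb E\Big[\sum_jw_{ij}\hat g_j\Big|\omega_i\Big],\qquad(Z_wg)_i=\sum_jw_{ij}(\hat g_j+\Lambda_{ij}g_j)-(S_wg)_i.\tag{11}$$

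The first is the signal, and the second will turn out to be Gaussian. The rest of the field, $wg-S_wg-Z_wg$, is the reaction term. It is identified by the following duality.

**Lemma 1.** *For every kernel $w$ and all local observables $u,g$,*

$$\big|\langle u,wg-S_wg-Z_wg\rangle-\langle g,Z_{w^*}u\rangle\big|\le\|w\|_\infty\|u\|\|g\|,\tag{12}$$

$$\|Z_wg\|\le2\|g\|_4\Big\|\sum_jw_{ji}^2\Big\|^{1/2}.\tag{13}$$

*Proof.* Fix an edge and put $g^\sharp=\mathbb E_{ij}g_j-\hat g_j$ and $u^\sharp=\mathbb E_{ij}u_i-\hat u_i$. By symmetry and Eq. (8),

$$\langle u,wg-S_wg-Z_wg\rangle=d\,\mathbb E[u_iw_{ij}\Lambda_{ji}g_j]+d\,\mathbb E[u_iw_{ij}g^\sharp].$$

Evaluating the other inner product at the site $j$ gives

$$\langle g,Z_{w^*}u\rangle=d\,\mathbb E[g_jw_{ij}\Lambda_{ji}u_i]+d\,\mathbb E[\hat u_iw_{ij}g^\sharp].$$

The first terms agree, because $\Lambda_{ji}$ is self-adjoint and commutes with $w_{ij}$. The difference is therefore $d\,\mathbb E[u^\sharp w_{ij}g^\sharp]$.

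The functions $g^\sharp$ belonging to the $d$ edges at $j$ have equal norms and consist of disjoint families of components of $g_j$. Hence $d\|g^\sharp\|^2\le\|g\|^2$, and likewise for $u$. This proves Eq. (12).

Next, the terms $w_{ij}\hat g_j$ are independent given $\omega_i$. Their centred sum thus has squared norm at most $\sum_j\mathbb Ew_{ij}^2\hat g_j^2=\mathbb E[\hat g_i^2\sum_jw_{ji}^2]$. By Eq. (9), the other part of $Z_wg$ has squared norm at most $\mathbb E[g_i^2\sum_jw_{ji}^2]$. The Cauchy–Schwarz inequality gives Eq. (13). ∎

For $a=\pm1$ abbreviate $S_a=S_{w^a}$ and $Z_a=Z_{w^a}$. If $|g|\le1$, then $\|Z_ag\|=O(1)$, and Eq. (6) gives

$$(S_ag)_i=\sum_\mu\xi_i^{\mu+a}\,\mathbb E[\xi_j^\mu g_j]+o(1)\tag{14}$$

in the supremum norm. In particular $\|S_ag\|\le1+o(1)$.

The next lemma is a weighted form of the correlation decay for local observables [15]. It is where the asymmetry of the learning rule enters.

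**Lemma 2.** *For $a,b=\pm1$, uniformly over local observables $g$,*

$$\Big\|\sum_jw^a_{ij}w^b_{ij}g_j-\alpha\delta_{ab}\,\mathbb Eg_i\Big\|_1\le o(1)\,\|g\|_4.\tag{15}$$

*Proof.* Let $w_{ij}=w^a_{ij}w^b_{ij}$. Then $\|w\|_\infty\le\varepsilon^2$. By Eq. (5), both $\sum_jw_{ij}^2$ and $\sum_jw_{ji}^2$ have norm $O(\varepsilon^2)$. Lemma 1 with $u=\operatorname{sgn}(wg-S_wg)$ yields $\|wg-S_wg\|_1=O(\varepsilon)\|g\|_4$.

By Eqs. (5) and (6), conditioned on $\omega_j$, removing the truncation changes $S_wg$ by $o(1)\|g\|_1$ in $L^1$. What remains is

$$\frac1K\sum_{\mu,\nu}\xi_i^{\mu+a}\xi_i^{\nu+b}g_{\mu\nu},\qquad g_{\mu\nu}=\mathbb E[\xi_j^\mu\xi_j^\nu g_j].$$

If $a=b$, the terms with $\mu=\nu$ sum to $(p/K)\mathbb Eg_i$. If $a\ne b$, they sum to $K^{-1}\mathbb Eg_i\sum_\mu\xi_i^{\mu+1}\xi_i^{\mu-1}$, whose norm is $O(K^{-1/2})\|g\|$.

For the other terms, Bessel's inequality gives $\sum_{\mu\ne\nu}g_{\mu\nu}^2\le2\|g\|^2$. At most $p$ of them have $\mu+a=\nu+b$, and these contribute at most $\sqrt{2p}\,\|g\|/K$. The rest have norm at most $2\|g\|/K$ by orthogonality. ∎

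Both lemmas remain true, with the same proofs, if every label is enlarged by an independent uniform variable. Let $\operatorname{dist}$ denote the bounded-Lipschitz distance between probability laws.

**Proposition 3.** *Fix $n$. Uniformly over signs $a_1,\dots,a_n$ and local observables $g^1,\dots,g^n$ bounded by $1$,*

$$\mathbb E\operatorname{dist}\Big(\operatorname{Law}\big[((Z_{a_k}g^k)_i)_{k\le n}\,\big|\,\omega_i\big],\ \mathcal N\big(0,(\alpha\delta_{a_ka_l}\langle g^k,g^l\rangle)_{k,l}\big)\Big)=o(1).$$

*Proof.* We approximate $Z_ag$ by a martingale with small increments and then compute its quadratic variation.

*The martingale.* Give each cell an independent uniform clock, and order the cells by their clocks. For $x\notin B$, let $\partial_x^BX$ be the sum of the $X_A$ for which $x$ is the last cell of $A\setminus B$. This is the increment at $x$ of the conditional expectation of $X$, when the labels in $B$ are revealed first and the others in clock order.

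Take $w=w^a$ and $|g|\le1$. Start with $\omega_i$ and all the clocks known. Reveal the $d$ pairs $(c_{ij},\omega_j)$ one at a time, and then the finitely many other relevant labels in clock order. The quantities

$$w_{ij}\hat g_j-d^{-1}(S_ag)_i\quad\text{at }j,\qquad\quad w_{ij}\partial_x^{B_1(i)}g_j\quad\text{at }x\in R_{ij}\tag{16}$$

are martingale increments bounded by $2\varepsilon$. Let $\tilde Z$ be their sum.

*Comparison with $Z_ag$.* For $A\not\subset B_1(i)$, let $I_j(A)$ indicate that the last cell of $A\setminus B_1(i)$ lies in $R_{ij}$. Since $\partial_x^{B_1(i)}$ commutes with $w_{ij}$,

$$\tilde Z-(Z_ag)_i=\sum_{A\not\subset B_1(i)}\sum_j\big(I_j(A)-\lambda_{ij}(A)\big)(w_{ij}g_j)_A.$$

We have $\sum_j|I_j-\lambda_{ij}|\le2$. Also $\mathbb EI_j\ge\lambda_{ij}$, so that

$$\mathbb E|I_j-\lambda_{ij}|\le(1-\mathbb EI_j)+(1-\lambda_{ij})\le2\lambda_{ji}.$$

Orthogonality in $A$, the Cauchy–Schwarz inequality in $j$ and Eq. (10) now give

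$$\|\tilde Z-(Z_ag)_i\|^2\le4\sum_j\|\Lambda_{ji}^{1/2}(w_{ij}g_j)\|^2\le4\varepsilon^2.$$

*The quadratic variation.* Regard the increments (16) as an array indexed by $(j,x)$, equal to zero unless $x\in\{j\}\cup R_{ij}$. Compare it with the array $w_{ij}\partial_x^{\{j\}}g_j$, where $x$ runs over all cells and $\partial_j^{\{j\}}g_j$ means $\hat g_j$.

A component $(g_j)_A$ is placed in the same entry of both arrays, unless the last cell of $A\setminus\{j\}$ lies in $\{ij,i\}\cup R_{ji}$. This set is one of the $d$ branches at $j$. By symmetry, the exceptional components have expected total squared norm at most $1/d$, and each affects at most two entries. The expected squared $\ell^2$ distance between the arrays is therefore at most

$$2\varepsilon^2+\|S_ag\|^2/d=o(1).$$

For two observables $g^k,g^l$, the scalar product of the comparison arrays is

$$\sum_jw^{a_k}_{ij}w^{a_l}_{ij}Q_j,\qquad Q_j=\sum_x(\partial_x^{\{j\}}g^k_j)(\partial_x^{\{j\}}g^l_j).$$

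The variable $Q_j$ does not refer to $i$. It is a local observable of the labels and clocks, with mean $\langle g^k,g^l\rangle$. By Burkholder's inequality [16], the sum of the squared increments of a martingale bounded by $1$ has a universally bounded $L^4$ norm. Thus $\|Q\|_4=O(1)$. Lemma 2 now shows that the sums of products of the increments (16) differ from $\alpha\delta_{a_ka_l}\langle g^k,g^l\rangle$ by $o(1)$ in $L^1$.

*Conclusion.* We use the martingale central limit theorem [17] in the following form. If the increments are bounded by constants tending to zero, and the sum of their squares tends to a constant $v$ in $L^1$, then their sum tends in law to $\mathcal N(0,v)$.

From any sequence of parameters and observables with $K\to\infty$, extract a subsequence along which the covariance matrix converges. Outside a set of $\omega_i$ of probability $o(1)$, the preceding $L^1$ estimate holds conditionally on $\omega_i$. Apply the theorem conditionally to linear combinations of the $n$ martingales. The Cramér–Wold theorem gives the assertion along the subsequence, and hence uniformly. ∎

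## 3 Dynamic mean-field theory

The state $\sigma_i(t)$ depends only on the labels in $B_t(i)$, so Sec. 2.3 applies to it at every time. It remains to show that the reaction term never builds up.

### 3.1 Single-site relations

**Theorem 1.** *Fix $\alpha>0$, $0\le T<\infty$ and $n\ge1$. On the Poisson or regular tree, as $K\to\infty$ with $p/K\to\alpha$,*

$$\sup_{t_1,\dots,t_n\ge0}\mathbb E\operatorname{dist}\Big(\operatorname{Law}\big[(h_i(t_k)-s_i(t_k))_{k\le n}\,\big|\,\omega_i\big],\ \mathcal N\big(0,(\alpha C(t_k,t_l))_{k,l}\big)\Big)\longrightarrow0,\tag{17}$$

*uniformly over the initial laws of Sec. 2.1.*

We prepare the proof with three lemmas. Let $\mathcal B_t(i)$ be the $\sigma$-field of the labels in $B_t(i)$. Put $M_i(0)=0$ and

$$\begin{aligned}M_i(t+1)&=\mathbb E[\sigma_i(t+1)|\mathcal B_t(i)],&\eta_i(t)&=\sigma_i(t)-M_i(t),\\ H_i(t)&=\mathbb E[h_i(t)|\mathcal B_t(i)],&Y_{ij}(t)&=J_{ij}\sigma_j(t)-\mathbb E[J_{ij}\sigma_j(t)|\mathcal B_t(i)].\end{aligned}\tag{18}$$

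Write $q_t=\|M(t)\|^2$, so that $\|\eta(t)\|^2=1-q_t$.

The shell $B_{t+1}(i)\setminus B_t(i)$ splits into disjoint pieces $\Sigma_j$, one in the direction of each neighbour. The product $J_{ij}\sigma_j(t)$ depends only on $B_t(i)\cup\Sigma_j$. Hence

$$h_i(t)=H_i(t)+\sum_jY_{ij}(t),$$

and the $Y_{ij}(t)$ are centred and exactly independent given $\mathcal B_t(i)$.

Since $B_{t+1}(j)\cap B_{t+1}(i)=B_t(i)\cup\Sigma_j$, we also have

$$e_{ij}(t+1):=\mathbb E[\sigma_i(t+1)|\mathcal B_{t+1}(j)]-M_i(t+1)=\mathbb E[\sigma_i(t+1)|\mathcal B_t(i),Y_{ij}(t)]-M_i(t+1).\tag{19}$$

For different $j$ these are projections of $\sigma_i(t+1)$ on orthogonal subspaces, so $d\|e_{ij}(t+1)\|^2\le1$.

For $t\ge1$ we have $Y_{ij}(t)=J_{ij}(\eta_j(t)-e_{ji}(t))$, while $Y_{ij}(0)=J_{ij}\eta_j(0)-s_i(0)/d$. Eq. (6) and $|w^+|\le\varepsilon$ give the first of the following estimates, and Lemma 2 then gives the second:

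$$\sum_j\|Y_{ij}(t)-w^+_{ij}\eta_j(t)\|^2=o(1),\qquad\Big\|\sum_jY_{ij}(t)^2-\alpha(1-q_t)\Big\|_1=o(1).\tag{20}$$

The next lemma is a version of a known fact about threshold functions with small weights [18].

**Lemma 4.** *Let $\Delta$ lie in a compact subset of $(0,\infty)$, and put $f(x)=\operatorname{erf}(x/\sqrt{2\Delta})$. Let $Y_j$ be finitely many independent centred variables, and let $\sigma=\operatorname{sgn}(x+\sum_jY_j)$. As $\sum_j\mathbb E|Y_j|^3+|\sum_j\mathbb EY_j^2-\Delta|\to0$, uniformly in $x$,*

$$\mathbb E\sigma-f(x)\to0,\qquad\sum_j\big\|\mathbb E[\sigma|Y_j]-\mathbb E\sigma-f'(x)Y_j\big\|^2\to0.$$

*Proof.* The first assertion follows from the Berry–Esseen theorem. For the second, replace $\operatorname{sgn}$ by $\psi(y)=\operatorname{erf}(y/(\sqrt2\,\delta))$. By the same theorem, this changes $\sigma$ by a variable of squared norm $O(\delta)$ in the limit. By Bessel's inequality, the changes in the variables $\mathbb E[\sigma|Y_j]-\mathbb E\sigma$ have total squared norm no larger than this.

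For $\psi$, Taylor's formula expresses the $j$th centred conditional expectation as

$$Y_j\,\mathbb E\psi'\Big(x+\sum_{k\ne j}Y_k\Big)+U_j-\mathbb EU_j,\qquad |U_j|=O_\delta(\min(|Y_j|,Y_j^2)).$$

Thus $\sum_j\mathbb EU_j^2=O_\delta(\sum_j\mathbb E|Y_j|^3)\to0$. Uniformly in $j$ and $x$, the coefficient of $Y_j$ approaches the value of $f'(x)$ with $\Delta+\delta^2$ in place of $\Delta$. Letting $\delta\to0$ completes the proof. ∎

**Lemma 5.** *Fix $\gamma>0$. Suppose that $1-q_t\ge\gamma$, and define $f$ with $\Delta=\alpha(1-q_t)$. Then*

$$\|M_i(t+1)-f(H_i(t)+T\zeta_i(t))\|=o(1),\tag{21}$$

$$\|H(t+1)-w^+M(t+1)\|_1=o(1).\tag{22}$$

*Proof.* Apply Lemma 4 conditionally on $\mathcal B_t(i)$. Its hypotheses hold in probability by Eqs. (5) and (20). The conditional errors are bounded by a constant times $1+\mathbb E[\sum_jY_{ij}(t)^2|\mathcal B_t(i)]$, which is uniformly integrable by Eq. (20). We obtain Eq. (21) and, using Eqs. (6) and (20) again,

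$$\sum_j\|e_{ij}(t+1)-\chi_iJ_{ij}\eta_j(t)\|^2=o(1),\qquad\chi_i=f'(H_i(t)+T\zeta_i(t)).$$

Here $\chi$ is a uniformly bounded local observable.

By definition, $H_i(t+1)=\sum_jJ_{ij}[M_j(t+1)+e_{ji}(t+1)]$. Exchange $i$ and $j$ in the last estimate and apply the Cauchy–Schwarz inequality. This gives, in $L^1$,

$$\sum_jJ_{ij}e_{ji}(t+1)=\eta_i(t)\sum_jJ_{ij}J_{ji}\chi_j+o(1).$$

The right side is $o(1)$ by Eq. (6) and the case $a\ne b$ of Lemma 2. A last use of Eq. (6) gives Eq. (22). ∎

Define the reaction $r(t)$, and a bounded measure $\rho_t$ of its size, by

$$H(t)=s(t)+Z_+M(t)+r(t),\qquad u_i(t)=\max(-1,\min(r_i(t),1)),\qquad\rho_t=\|u(t)\|.\tag{23}$$

Since $H(0)=s(0)$ and $M(0)=0$, we have $q_0=\rho_0=0$.

**Lemma 6.** *There is $\gamma=\gamma(\alpha,T)>0$ with the following property. For every sufficiently small $\delta>0$, once $K$ is large enough,*

$$1-q_t\ge\gamma,\qquad\rho_t^2\le\delta^2(1-q_t)\tag{24}$$

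*for all $t\ge0$, all $d\ge K$ and all initial laws.*

*Proof.* Put $\kappa=\frac2\pi e^{-(1+T^2)/\alpha}$ and $\gamma=\kappa^2/4$. The letter $L$ denotes constants depending only on $\alpha$ and $T$.

Suppose the assertion fails for some small $\delta$. Then there is a sequence of networks with $K\to\infty$, and of times $t$, such that Eq. (24) holds at $t$ and fails at $t+1$.

Note that $\mathbb E\xi_i^\mu M_i(t+1)=m^\mu(t+1)$. By Eqs. (14) and (22), $r(t+1)$ therefore equals $(w^+-S_+-Z_+)M(t+1)$ up to $o(1)$ in $L^1$. The duality (12) gives

$$\rho_{t+1}^2\le\langle u(t+1),r(t+1)\rangle=\langle M(t+1),Z_-u(t+1)\rangle+o(1).\tag{25}$$

Pass to a subsequence along which $(q_t,\rho_t,q_{t+1},\rho_{t+1})\to(q,\rho,q',\rho')$. The vector

$$\big(s_i(t)+T\zeta_i(t),\ (Z_+M(t))_i,\ (Z_-u(t+1))_i,\ u_i(t),\ M_i(t+1)\big)$$

is bounded in $L^2$, so we may also assume that it converges in law to some $(\theta,X,X',u,M')$.

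By Proposition 3, the variables $\theta,X,X'$ are independent, and $X,X'$ are centred Gaussians of variances $\alpha q$ and $\alpha\rho'^2$. Moreover

$$\mathbb E\theta^2\le1+T^2,\qquad|u|\le1,\qquad\|u\|=\rho,\qquad q'=\mathbb EM'^2,\qquad\rho'^2\le\mathbb EM'X',$$

where the last inequality comes from Eq. (25).

Define $f$ with $\Delta=\alpha(1-q)$. Eq. (21) implies

$$|M'-f(\theta+X)|\le f'(\theta+X)|u|+Lu^2.\tag{26}$$

Indeed, before the limit this follows, up to $o(1)$, from Taylor's formula when $|r_i(t)|\le1$ and from $|f|\le1$ otherwise.

Let $\Phi(x)=\mathbb E[\operatorname{sgn}(\theta+\sqrt\alpha z_1)\operatorname{sgn}(\theta+\sqrt\alpha z_2)]$, where $z_1,z_2$ are standard Gaussians of correlation $x$, independent of $\theta$. Then $\Phi(1)=1$, and differentiation of the Gaussian density gives

$$\Phi'(x)=\frac2\pi\,\frac{\mathbb E\,e^{-\theta^2/(\alpha(1+x))}}{\sqrt{1-x^2}},\qquad\Phi(q)=\mathbb Ef(\theta+X)^2,\qquad\Phi'(q)=\alpha\,\mathbb Ef'(\theta+X)^2.\tag{27}$$

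By independence, $\mathbb E[X'f(\theta+X)]=0$ and $\|X'f'(\theta+X)\|=\rho'\sqrt{\Phi'(q)}$. Eq. (26) and Hölder's inequality therefore give

$$\rho'^2\le\rho\rho'\sqrt{\Phi'(q)}+L\rho\|X'\|_4\|u\|_4.$$

Here $\|X'\|_4\le L\rho'$ and $\|u\|_4\le\sqrt\rho$. Using Eq. (26) also for $q'$, we obtain

$$\rho'\le\rho\big(\sqrt{\Phi'(q)}+L\sqrt\rho\big),\qquad|q'-\Phi(q)|\le L\rho.\tag{28}$$

The numerator in Eq. (27) is nondecreasing in $x$. Integrating from $q$ to $1$ gives

$$1-\Phi(q)\ge\Phi'(q)\sqrt{1-q^2}\,\arccos q.$$

We use this in two ways. First, $\vartheta\sin\vartheta\ge\frac\pi2(1-\cos\vartheta)$ for $0\le\vartheta\le\pi/2$. Second, $\Phi'(q)\sqrt{1-q^2}\ge\kappa$ by Jensen's inequality, and $\arccos q\ge\sqrt{1-q}$. Hence

$$(1-q)\Phi'(q)\le\frac2\pi\,(1-\Phi(q)),\qquad1-\Phi(q)\ge\kappa\sqrt\gamma=2\gamma.\tag{29}$$

Combining Eqs. (24), (28) and (29), we find for sufficiently small $\delta$ that

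$$1-q'\ge2\gamma-L\delta>\gamma,\qquad\rho'^2\le\delta^2\Big[\frac2\pi(1-q')+L\sqrt\delta\Big]<\delta^2(1-q').$$

Both inequalities are strict, so Eq. (24) holds at $t+1$ far enough along the subsequence. This is a contradiction. ∎

*Proof of Theorem 1.* Lemma 6 shows that $r_i(t)\to0$ in probability, uniformly in $t$. We claim that $\sum_jY_{ij}(t)=(Z_+\eta(t))_i+o(1)$ in $L^1$. For $t=0$ the two sides differ only by the truncation.

For $t\ge1$ we have $\hat\eta(t)=0$, so Eqs. (9) and (20) give

$$(Z_+\eta(t))_i=\sum_j\Lambda_{ij}Y_{ij}(t)+o(1).$$

Every component of $Y_{ij}(t)$ meets $\Sigma_j$ and no other piece of the shell. Also $\mathbb E_{ij}Y_{ij}(t)=0$. By orthogonality and Eqs. (8), (10) and (20),

$$\Big\|\sum_j(1-\Lambda_{ij})Y_{ij}(t)\Big\|^2=\sum_j\|\Lambda_{ji}Y_{ij}(t)\|^2\le2\varepsilon^2+o(1).$$

This proves the claim. Since $\sigma=M+\eta$, it follows that

$$h_i(t)-s_i(t)-(Z_+\sigma(t))_i\longrightarrow0\tag{30}$$

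in probability, uniformly in $t$. Proposition 3 with $g^k=\sigma(t_k)$ completes the proof. ∎

### 3.2 Equations for the dynamics

Let $Dz$ be the standard Gaussian measure. Define, in any dimension,

$$\phi(x)=\int Dz\,\tanh\beta(x+\sqrt\alpha z),\qquad\mathbf F(\mathbf x)=\mathbb E[\boldsymbol\xi\,\phi(\boldsymbol\xi\cdot\mathbf x)].\tag{31}$$

Let $\tilde m^\mu(t)=m^{\mu+t}(t)$ be the overlaps in the frame that moves with the sequence.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sup_{t\ge0}\big|\tilde{\mathbf m}(t+1)-\mathbf F(\tilde{\mathbf m}(t))\big|\longrightarrow0.\tag{32}$$

*Moreover, uniformly over $t\ne t'$,*

$$C(t+1,t'+1)=\mathbb E\big[\tanh\beta(s_i(t)+\sqrt\alpha z_1)\tanh\beta(s_i(t')+\sqrt\alpha z_2)\big]+o(1),\tag{33}$$

*where $z_1,z_2$ are standard Gaussians of correlation $C(t,t')$, independent of $\boldsymbol\xi_i$.*

*Proof.* Each Gaussian in Eq. (17) has variance $\alpha>0$. The sign function in Eq. (1) may therefore be approximated by Lipschitz functions, uniformly in the shift $s_i(t)+T\zeta_i(t)$.

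Taking $n=1$ and averaging over the noise gives $\|\mathbb E[\sigma_i(t+1)|\boldsymbol\xi_i]-\phi(s_i(t))\|=o(1)$. Bessel's inequality turns this into Eq. (32). Taking $n=2$ gives Eq. (33). ∎

For one condensed pattern, Eq. (32) is the recursion $x_{t+1}=\phi(x_t)$. This is the limit $c\to0$ of Eq. (23) of [3], and it is the recursion of the extremely diluted layered network.

### 3.3 The stationary state

The derivative $\phi'$ is twice the density of $\sqrt\alpha z+T\zeta$, so it is even and strictly decreasing on $(0,\infty)$. Let $m_*$ be the largest fixed point of $\phi$. It is positive exactly when

$$\phi'(0)=\beta\int Dz\,\big[1-\tanh^2(\beta\sqrt\alpha z)\big]>1,\tag{34}$$

a condition we write as $\alpha<\alpha_c(T)$. At $T=0$ we have $\phi'(0)=\sqrt{2/(\pi\alpha)}$, so $\alpha_c(0)=2/\pi$.

**Theorem 3.** *On the Poisson or regular tree, let $K\to\infty$ with $p/K\to\alpha>0$.*

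*(a) Suppose that $\alpha<\alpha_c(T)$ and that the network starts from a cue of fixed quality $x_0\in(0,1]$. With $x_{t+1}=\phi(x_t)$,*

$$\sup_{t\ge0}\Big[(m^t(t)-x_t)^2+\sum_{\mu\not\equiv t}m^\mu(t)^2\Big]\longrightarrow0.$$

*In particular, $\inf_{t\ge0}m^t(t)\ge\min(x_0,m_*)-o(1)$, which is positive for all large $K$.*

*(b) For every initial law of Sec. 2.1, $\limsup_{t\to\infty}|\mathbf m(t)|\le m_*+o(1)$. For $\alpha\ge\alpha_c(T)$ the right side is $o(1)$.*

*(c) Suppose that $\mathbf m(0)$ equals a fixed vector $\mathbf x_0\in\mathbb R^n$ on $n$ of the patterns and vanishes on the others. Suppose also that $\mathbf x_{t+1}=\mathbf F(\mathbf x_t)$ converges in $\mathbb R^n$ to a point $\mathbf x_*$ at which the Jacobian has norm less than $1$. Then $\sup_{t\ge0}|\tilde{\mathbf m}(t)-\mathbf x_t|\to0$.*

*Proof.* We begin with (c). On $\mathbb R^p$, the map $\mathbf F$ preserves the coordinate subspace $\mathbb R^n$ and has Jacobian

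$$\mathbf F'(\mathbf x)=\mathbb E[\boldsymbol\xi\boldsymbol\xi^{\mathsf T}\phi'(\boldsymbol\xi\cdot\mathbf x)].$$

Its norm is at most $\phi'(0)$. Since $\mathbb E(\boldsymbol\xi\cdot\mathbf v)^4\le3|\mathbf v|^4$, it is Lipschitz with constant $\sqrt3\|\phi''\|_\infty$, whatever the value of $p$.

At $\mathbf x_*$ the Jacobian is block diagonal. One block is the given $n\times n$ Jacobian. The other is the identity times $\mathbb E\phi'(\boldsymbol\xi\cdot\mathbf x_*)$, which is a diagonal entry of the first block. Hence $\mathbf F$ contracts by a factor $\lambda<1$ on a ball about $\mathbf x_*$, with both $\lambda$ and the radius independent of $p$.

After a fixed time $t_0$, the points $\mathbf x_t$ stay in the concentric ball of half that radius. By Eq. (32), the distance $D_t=|\tilde{\mathbf m}(t)-\mathbf x_t|$ is $o(1)$ for $t\le t_0$. From then on, induction gives $D_{t+1}\le\lambda D_t+o(1)$. This proves (c).

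Part (a) is the case $n=1$. By strict concavity, $x_t$ tends monotonically to $m_*$ and $\phi'(m_*)<1$.

For (b), the function $y\mapsto\phi(\sqrt y)^2$ is concave, because $\phi(x)\phi'(x)/x$ decreases for $x>0$. The inequalities of Bessel and Jensen give

$$|\mathbf F(\mathbf x)|^2\le\mathbb E\phi(\boldsymbol\xi\cdot\mathbf x)^2\le\phi(|\mathbf x|)^2.$$

Thus $|\mathbf m(t+1)|\le\phi(|\mathbf m(t)|)+o(1)$. For any $\delta>0$, the difference $x-\phi(x)$ is bounded away from zero on $[m_*+\delta,\infty)$. Since $\phi$ is increasing, for large $K$ the norm $|\mathbf m(t)|$ enters $[0,m_*+\delta]$ and stays there. ∎

As an example of (c), take $n$ odd and start from the majority vote of $n$ distinct patterns. Then $\mathbf x_0=(a,\dots,a)$ with $a>0$. On the ball of radius $a/(2\sqrt n)$ about $\mathbf x_0$ in $\mathbb R^n$, the field $\boldsymbol\xi\cdot\mathbf x$ keeps its sign and has modulus at least $a/2$. As $\alpha,T\to0$, therefore, $\mathbf F\to\mathbf x_0$ and $\mathbf F'\to0$ uniformly on that ball. For small $\alpha$ and $T$ and large $K$, the network thus replays $n$ shifted copies of its sequence simultaneously and indefinitely.

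We turn to the correlation function. For standard Gaussians $z_1,z_2$ of correlation $x$, put

$$\Gamma(x)=\mathbb E\big[\tanh\beta(m_*+\sqrt\alpha z_1)\tanh\beta(m_*+\sqrt\alpha z_2)\big].\tag{35}$$

**Theorem 4.** *In the setting of Theorem 3(a), $\Gamma$ has a unique fixed point $q_*$ in $[-1,1)$, and $m_*^2<q_*<1$. As $K\to\infty$,*

$$\limsup_{t\to\infty}\ \sup_{t'>t}\big|C(t,t')-q_*\mathbf 1\{t'\equiv t\bmod p\}\big|\longrightarrow0.$$

*Proof.* The function $\Gamma$ is continuous and strictly increasing on $[-1,1]$. The Hermite expansion gives $\Gamma(x)=\sum_ka_k^2x^k$, with $a_0=m_*$ and $\sum_ka_k^2\le1$. Its odd part therefore satisfies $|\Gamma_{\rm odd}(x)|\le(1-m_*^2)|x|$. It follows that $\Gamma(x)>x$ on $[-1,0]$.

On $[0,1]$ the function $\Gamma$ is strictly convex. It lies below the diagonal just to the left of $1$: for $T>0$ we have $\Gamma(1)<1$, and for $T=0$ Eq. (27) gives an infinite slope at $1$. Hence $q_*$ exists, is unique and exceeds $\Gamma(0)=m_*^2$. By monotonicity, the iterates of $\Gamma$ converge to $q_*$ uniformly on compact subsets of $[-1,1)$.

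For $t<t'$, the variable $\sigma_i(t)$ is $\mathcal B_{t'-1}(i)$-measurable. Lemma 6 therefore gives

$$|C(t,t')|=|\mathbb E\sigma_i(t)M_i(t')|\le\sqrt{1-\gamma}.\tag{36}$$

The right side of Eq. (33) is Lipschitz in the two signals with respect to the $L^2$ norm. By Theorem 3(a), we may replace them by $m_*\xi_i^{t+1}$ and $m_*\xi_i^{t'+1}$. The error is uniform in $t'>t$ and vanishes as $t\to\infty$ and then $K\to\infty$. Eq. (33) then iterates $\Gamma$ when $t'\equiv t$, and $\Gamma_{\rm odd}$ otherwise.

Apply it $k$ times, starting from $(t-k,t'-k)$, where Eq. (36) holds. Letting $t$, $K$ and finally $k$ tend to infinity proves the assertion. ∎

Errors made independently in each pass would give the value $m_*^2$, and a microscopically periodic orbit would give $1$. The true value lies strictly between them, even for the deterministic dynamics.

## 4 Summary and conclusions

On an infinite symmetrically diluted network of large finite degree, the feed-forward equations describe sequence processing at all times and all temperatures, although every link carries feedback. At zero temperature the capacity for unending recall is $2/\pi$ patterns per connection to leading order in $K$, in the sense of Theorem 3. Linearly stable mixtures persist as well. The fixed couplings show up in the correlation function, which in the long-time, large-$K$ limit returns to $q_*$ at every nonzero multiple of the period.

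The asymmetry of the learning rule enters through Lemma 2. It removes the direct feedback in Lemma 5 and makes the Gaussian fields carried by incoming and outgoing couplings independent. The ratio $\rho_t^2/(1-q_t)$ is then multiplied at each step by at most $2/\pi$, to leading order, whatever the overlaps are doing.

The results have three limitations. We give no numerical value for the degree required. Above capacity we show that the long-time overlap is small for large $K$, not that it is exactly zero at fixed $K$. Finally, since $N\to\infty$ is taken first at fixed $K$, we do not determine the lifetime of recall at finite $N$ or treat the dense regime of fixed $c$.

## References

[1] A. Düring, A. C. C. Coolen and D. Sherrington, J. Phys. A **31**, 8607 (1998).

[2] M. Kawamura and M. Okada, J. Phys. A **35**, 253 (2002).

[3] W. K. Theumann, Physica A **328**, 1 (2003); arXiv:cond-mat/0303425.

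[4] E. Domany, W. Kinzel and R. Meir, J. Phys. A **22**, 2081 (1989).

[5] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[6] J. P. L. Hatchett, B. Wemmenhove, I. Pérez Castillo, T. Nikoletopoulos, N. S. Skantzos and A. C. C. Coolen, J. Phys. A **37**, 6201 (2004).

[7] I. Neri and D. Bollé, J. Stat. Mech. P08009 (2009).

[8] P. Zhang and Y. Chen, arXiv:cond-mat/0611313 and arXiv:cond-mat/0703405.

[9] Y. Kanoria and A. Montanari, Ann. Appl. Probab. **21**, 1694 (2011).

[10] M. Mézard and J. Sakellariou, J. Stat. Mech. L07001 (2011).

[11] M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. **25**, 753 (2015).

[12] C. Jones and L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.

[13] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).

[14] N. Ozawa, *A Kurosh-type theorem for type II₁ factors*, Int. Math. Res. Not. (2006).

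[15] Á. Backhausz, B. Szegedy and B. Virág, Random Structures Algorithms **47**, 424 (2015).

[16] D. L. Burkholder, Ann. Math. Statist. **37**, 1494 (1966).

[17] D. L. McLeish, Ann. Probab. **2**, 620 (1974).

[18] K. Matulef, R. O'Donnell, R. Rubinfeld and R. A. Servedio, SIAM J. Comput. **39**, 2004 (2010).
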